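# Two-Sided Flexibility in Dense Spatial Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how flexibility should be divided between the two sides of a spatial matching market, in the model proposed by Freund, Martin and Zhao. Equally many agents on each side are placed uniformly at random in $d$ dimensions. Each has an independent random reach, bounded above and away from zero. Two agents can be matched if their distance is at most the sum of their reaches. We let the market grow at density $\lambda$, then let $\lambda\to\infty$, and determine how the unmatched fraction $L$ decays in every dimension.

Let $\rho$ be the sum of the two sides' mean reaches. On the line, $L=(1+2\lambda\rho)^{-1}$ up to an exponentially small error. In the plane, $\log L\sim-\kappa(\lambda\rho^2)^{2/3}$ for a universal constant $\kappa>0$. To these orders only the total flexibility matters, and its allocation is irrelevant. For $d\ge3$, the loss decays exponentially at an explicit rate that does depend on the allocation. If agents are regular or flexible and the two flexible fractions sum to $B$, this rate is maximized only by the equal split when $0<B<1$, and only by the one-sided allocations when $B=1$.

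## 1. Introduction

Place $n$ left agents and $n$ right agents at random in a $d$-dimensional cube, with $\lambda$ agents of each side per unit volume. A regular agent has reach $\alpha>0$ and a flexible agent has reach $\alpha^f>\alpha$. Agents on opposite sides are compatible if their reaches together cover the distance between them. A platform makes left agents flexible with probability $b_l$ and right agents with probability $b_r$, subject to a budget $b_l+b_r=B$. It then forms a maximum matching.

Freund, Martin and Zhao (2024) asked how the budget should be split. The main candidates are the *one-sided* allocation $(B,0)$ and the *balanced* allocation $(B/2,B/2)$. Their main theorems concern graphs without geometry. They simulated the planar model and left its analysis open.

We analyze this model in large, dense markets. The *loss* $L_\lambda$ is the unmatched fraction as $n\to\infty$, and we study it as $\lambda\to\infty$. The dimension determines which of two effects prevails.

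- **Flexibility pooling ($d\le2$).** The loss comes from large regions in which one side outnumbers the other. Such a surplus must be carried across the region's boundary. The capacity of a boundary depends only on the total mean reach $\rho=2\alpha+B(\alpha^f-\alpha)$, whichever side supplies it.
- **Flexibility complementarity ($d\ge3$).** The loss comes from small groups of agents with too few neighbors. A regular agent in such a group needs flexible agents on the *other* side. Both sides therefore need flexibility, unless one side has no regular agents.

| Dimension | Loss as $\lambda\to\infty$ | Role of the split |
|---|---|---|
| $1$ | $(1+2\lambda\rho)^{-1}+O(e^{-c\lambda})$ | Affects only the error term |
| $2$ | $\exp\big(-(\kappa+o(1))(\lambda\rho^2)^{2/3}\big)$ | Does not affect the exponent |
| $\ge3$ | $\exp\big(-(I(b_l,b_r)+o(1))\lambda\big)$ | Balanced maximizes $I$ for $B<1$, one-sided for $B=1$ |

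### 1.1. Why the Spatial Model?

The main motivation for two-sided flexibility is ride-hailing, where compatibility is decided by distance in the plane. The other dimensions have natural readings too. On the line, an agent's range is a window of availability in time. In higher dimensions, positions describe the attributes of workers and tasks.

Models without geometry are attractive because their local structure is a tree. Our results show that they miss the mechanism that governs large dense planar markets. There, isolated agents are a vanishing share of the unmatched ones, and the loss is driven by imbalances at all length scales up to $\exp(\Theta(\lambda^{2/3}))$.

### 1.2. Contributions

All results assume equal sides, uniform locations, and independent reaches in a fixed interval $[\alpha,\alpha^f]$ with $\alpha>0$. The limit $n\to\infty$ is always taken first.

**1. Structural results.** We obtain the three laws in the table for arbitrary reach distributions on the two sides (Theorems 1–3). With regular and flexible agents, we identify the allocations that maximize the exponent for $d\ge3$ and every $B\in(0,1]$ (Theorem 4).

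**2. Techniques.** We convert Hall's condition with heterogeneous reaches into an isoperimetric problem with the single parameter $\rho$. In the plane, the order of growth of this problem is known from Leighton and Shor (1989). We prove that it has a limiting constant (Proposition 1), using the invariance of white noise under area-preserving linear maps. We know of no earlier proof that the planar exponent exists, even when all reaches are equal.

**3. Practical implications.** At the level of these laws, the two sides' flexibilities are perfect substitutes for $d\le2$. For $d\ge3$, any design with flexible agents on both sides eventually outperforms every one-sided design with $B<1$.

**Paper outline.** Section 2 defines the model. Sections 3 and 4 treat pooling and complementarity. Section 5 discusses platform design and Section 6 lists open questions. The theorems are proved in the appendices.

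### 1.3. Related Work

**Flexibility allocation.** Freund et al. (2024) identified cannibalization and asymmetry as the forces that favor one-sided and balanced allocations, respectively. Complementarity is a spatial form of their asymmetry effect. Ameen, Sentenac and Yu (2026a) derived the exact matching rate in the model without geometry and enlarged the known dominance regimes.

**Spatial matching.** Sentenac et al. (2025) computed the matching rate on the line for a common radius. With flexibility on one side only, Ameen, Sentenac and Yu (2026b) showed that more uniform service volumes are better. They also analyzed two radii on the line through a Markov chain. Our proof on the line follows them in studying the gain from one added agent. Ameen and Yu (2026) showed that under a radius budget the preference for uniformity can reverse. Dependence on means alone has a heavy-traffic precedent for queues with deadlines (Kruk et al. 2011).

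**Minimax matching and random fields.** Leighton and Shor (1989) found the order $(\log n)^{3/4}$ of the minimax matching distance in the plane at unit density. Shor and Yukich (1991) treated $d\ge3$. The comparison of bulk fluctuations with boundary costs, and its critical dimension two, go back to Imry and Ma (1975). Multiscale bounds above that dimension appear in Fisher, Fröhlich and Spencer (1984).

We use the Gaussian form of the Leighton–Shor theorem given by Ding and Wirth (2023). Otto, Palmieri and Wagner (2025) proved homogenization for a geometrically linearized version of that problem. Our smoothing lemma is a quantitative relative of the approximation of perimeter by Minkowski content (Chambolle, Lisini and Lussardi 2014).

## 2. Preliminaries

### 2.1. The Random Graph

Fix $0<\alpha<\alpha^f$. A *design* is a pair of distributions on $[\alpha,\alpha^f]$. Let $r^l$ and $r^r$ be draws from them, let $\underline r^l$ and $\underline r^r$ be the least points of their supports, and put
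$$\rho=\mathbb E r^l+\mathbb E r^r .$$

Place $n$ agents of each side independently and uniformly in a cube of volume $n/\lambda$ in $\mathbb R^d$. Each agent independently draws a reach from its side's distribution. The *region* $\mathcal R_i$ of agent $i$ is the closed Euclidean ball of that radius around it. Agents on opposite sides are adjacent if their regions meet.

The *allocation* $(b_l,b_r)$ is the design on $\{\alpha,\alpha^f\}$ with $\mathbb P(r^l=\alpha^f)=b_l$ and $\mathbb P(r^r=\alpha^f)=b_r$. For $d=2$ this is the spatial model of Freund et al. (2024), with both of their reach parameters multiplied by $\sqrt\lambda$.

We write $\mathbb B(x,r)$ for a ball, $\mathbb B_r=\mathbb B(0,r)$, and $\omega_d=|\mathbb B_1|$. The letters $c,C$ denote positive constants that do not depend on $\lambda$ or on the market size.

### 2.2. Performance Measure

With $\mathcal M_n$ the maximum matching size, the loss is $L_\lambda=1-\lim_n\mathbb E\mathcal M_n/n$.

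It is convenient to use the market on all of $\mathbb R^d$ in which the two sides are independent Poisson processes of intensity $\lambda$. Let $N(A)$ be the set of neighbors of a set $A$ of agents. For a cube $Q$, let $\mathcal H(Q)$ be the maximum of $|A|-|N(A)|$ over sets $A$ of left agents located in $Q$.

**Lemma 1.** *The limit defining $L_\lambda$ exists, and it is the same for Poisson markets on growing tori. For every cube $Q$ of side $M$,*
$$\frac{\mathbb E\mathcal H(Q)}{\lambda|Q|}\le L_\lambda\le\frac{\mathbb E\mathcal H(Q)}{\lambda|Q|}+\frac CM. \tag{1}$$

*Proof.* In a finite market, the number of unmatched left agents is $\max_A(|A|-|N(A)|)$. Adding or deleting an agent changes it by at most one. Passing to Poisson numbers of agents, or to a torus, therefore changes its mean by $o(n)$.

Tile the market with translates of $Q$. The union of the maximizing sets of the tiles gives the lower bound. For the upper bound, discard the left agents within $2\alpha^f$ of a tile boundary. All remaining left agents have their neighbors in their own tile. Thus (1) holds for the lower and upper limits in $n$, and letting $M\to\infty$ shows that they coincide. ∎

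## 3. Flexibility Pooling

A region of diameter $s$ has a random imbalance of order $\sqrt{\lambda s^d}$. Matches can carry order $\lambda\rho s^{d-1}$ agents across its boundary. As $s$ grows, the imbalance dominates for $d=1$ and the boundary dominates for $d\ge3$. In the plane the two grow at the same rate, so every length scale contributes.

**Theorem 1.** *There is a universal constant $\kappa\in(0,\infty)$ such that, for $d=2$ and every design,*
$$\lim_{\lambda\to\infty}\lambda^{-2/3}\log L_\lambda=-\kappa\,\rho^{4/3}.$$

Hence all allocations of the same budget have the same exponent. If one allocation has a larger budget than another, the ratio of its loss to the other's tends to zero, however the two budgets are split.

The constant comes from a Gaussian problem. Let $W$ be white noise on $\mathbb R^2$. Fix a smooth radial probability density $\varphi$ that is positive exactly on the open disc of radius $1/2$. Put $\varphi_r=r^{-2}\varphi(\cdot/r)$, $W_r=W*\varphi_r$ and $\mathrm{TV}(f)=\int|\nabla f|$. Define
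$$X(R)=\sup\Big\{\int W_1f:\ f\in C_c^\infty(\mathbb B_R),\ \mathrm{TV}(f)\le1\Big\},\qquad S(T)=\mathbb EX(e^T).$$
By the Hahn–Banach theorem, $X(R)$ is the least sup norm of a vector field on $\mathbb B_R$ with divergence $W_1$. It is the transport capacity needed to clear all imbalances in the disc.

**Proposition 1.** *The limit $s_*=\lim_{T\to\infty}S(T)/T^{3/4}$ exists and lies in $(0,\infty)$.*

**Proof sketch of Theorem 1.** We show that Hall's condition on a disc of radius $e^T$ begins to fail when $\sqrt{2\lambda}\,S(T)\approx\lambda\rho$. The loss is then $e^{-(1+o(1))T}$, which gives $\kappa=(2s_*^2)^{-2/3}$ (Appendix B).

To prove Proposition 1, we take an optimal flow and find a range of scales on which it uses capacity efficiently. An area-preserving stretch maps its disc of admissible flow values to an ellipse that fits inside a larger disc. This shows that the same efficiency is available at larger capacities, so $S(T)^{4/3}/T$ is almost decreasing (Appendix A).

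On the line, pooling holds with much greater precision.

**Theorem 2.** *For $d=1$ and every design, there are $c,C>0$ such that for all $\lambda\ge1$,*
$$\Big|L_\lambda-\frac1{1+2\lambda\rho}\Big|\le Ce^{-c\lambda}.$$

The proof (Appendix C) shows that the gain from an added agent is an affine function of its reach, up to an exponentially small error.

## 4. Flexibility Complementarity

For $d\ge3$, Hall's condition fails through rare local events. The cheapest such event is that some ball contains the regions of more agents of one side than it meets of the other. Define
$$I_l=\omega_d\min_{s\ge\underline r^l}\Big(\sqrt{\mathbb E(s+r^r)^d}-\sqrt{\mathbb E(s-r^l)_+^d}\Big)^2 . \tag{2}$$
Define $I_r$ by exchanging the sides, and let $I=\min(I_l,I_r)$. The minima are attained, because the difference in (2) is at least $(s+\alpha)^{d/2}-s^{d/2}$, which diverges.

**Theorem 3.** *For $d\ge3$ and every design, $\lim_{\lambda\to\infty}\lambda^{-1}\log L_\lambda=-I$.*

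**Theorem 4.** *Let $d\ge3$, and write $I(b_l,b_r)$ for the exponent of an allocation.*

1. *If $0<B<1$, the unique maximizer of $I$ subject to $b_l+b_r=B$ is $(B/2,B/2)$.*
2. *If $B=1$, the only maximizers are $(1,0)$ and $(0,1)$.*
3. *For $0\le B<1$ we have $I(B,0)=I(0,0)=\omega_d(2\alpha)^d$. If $b_l,b_r>0$, then $I(b_l,b_r)>\omega_d(2\alpha)^d$.*

**Proof sketch of Theorem 3.** The Brunn–Minkowski inequality shows that balls are the cheapest bounded obstructions. Away from such obstructions, the boundary of a maximal Hall violator must extend far from each of its points. Its capacity then absorbs all nearby fluctuations. Appendix D proves both theorems.

## 5. Implications for Platform Design

**Where to buy flexibility.** In the plane, the exponent depends only on $b_l+b_r$. A platform that targets a given exponent can choose the split on cost alone.

**Joint experimentation.** Freund et al. (2024) warn that separate supply and demand teams can miss joint improvements. For $d\ge3$, Theorem 4(3) gives a sharp instance. Starting from no flexibility, neither team can raise the exponent alone unless it makes its entire side flexible. Every joint increase raises it.

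**Proxies and small simulations.** In the plane, an agent is isolated with probability at most $e^{-4\pi\alpha^2\lambda}=o(L_\lambda)$. Counting isolated agents therefore misses almost all of the loss. However, the obstructions behind Theorem 1 have diameter $\exp(\Theta(\lambda^{2/3}))$, and a small market cannot contain them. Our result thus does not contradict the advantage of balance that Freund et al. observe with $n=100$.

## 6. Conclusion

In large dense markets with equal sides and reaches bounded away from zero, the two sides' flexibilities are asymptotically substitutes up to dimension two and complements above it. Several questions remain open.

- We do not determine the value of $\kappa$.
- Theorem 1 leaves a factor $\exp(o(\lambda^{2/3}))$ undetermined. It does not say which allocation of a fixed budget is exactly optimal.
- We do not treat moderate densities, unequal sides or nonuniform locations.

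## References

Ameen T, Sentenac F, Yu SH (2026a) Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes. arXiv:2604.02295.

Ameen T, Sentenac F, Yu SH (2026b) A uniformity principle for spatial matching. arXiv:2601.13426.

Ameen T, Yu SH (2026) Distance flexibility in spatial matching: the value of concentration. arXiv:2609.36361.

Chambolle A, Lisini S, Lussardi L (2014) A remark on the anisotropic outer Minkowski content. *Adv. Calc. Var.* 7.

Ding J, Wirth M (2023) Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172.

Fisher DS, Fröhlich J, Spencer T (1984) The Ising model in a random magnetic field. *J. Stat. Phys.* 34.

Freund D, Martin S, Zhao J (2024) Two-sided flexibility in platforms. arXiv:2404.04709.

Imry Y, Ma S (1975) Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35.

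Komlós J, Major P, Tusnády G (1976) An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.

Kruk Ł, Lehoczky J, Ramanan K, Shreve S (2011) Heavy traffic analysis for EDF queues with reneging. *Ann. Appl. Probab.* 21.

Last G, Penrose M (2017) *Lectures on the Poisson Process.* Cambridge University Press.

Leighton T, Shor P (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9.

Otto F, Palmieri M, Wagner C (2025) On minimizing curves in a Brownian potential. Preprint.

Sentenac F, Noiry N, Lerasle M, Ménard L, Perchet V (2025) Online matching in geometric random graphs. *Math. Oper. Res.*

Shor PW, Yukich JE (1991) Minimax grid matching and empirical measures. *Ann. Probab.* 19.

## Appendix A. Proof of Proposition 1

Constants in this appendix depend only on $\varphi$.

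### A.1. Tools

For $1\le r\le R\le\infty$, let $e_{r,R}$ be the radial vector field with divergence $\varphi_r-\varphi_R$, where $\varphi_\infty=0$. It vanishes outside $\mathbb B_R$, and
$$|e_{r,R}(x)|\le \frac{C}{r+|x|},\qquad|\nabla e_{r,R}(x)|\le \frac{C}{(r+|x|)^2}.$$
For finite $R$ this gives $\|e_{r,R}\|_1\le CR$ and $\|e_{r,R}\|_2\le C\sqrt{1+\log(R/r)}$. Put $E_{r,R}=W*e_{r,R}$, so that $\operatorname{div}E_{r,R}=W_r-W_R$.

We use the following standard facts.

**(T1)** A $C$-Lipschitz function of $W$ has Gaussian tails around its mean. An example is $\sup_i(W(k_i)+c_i)$ with all $\|k_i\|_2\le C$. The largest deviation among $m$ such variables is of order at most $\sqrt{\log 2m}$. By the Sobolev inequality $\|f\|_2\le\mathrm{TV}(f)$, this applies to $X(R)$.

**(T2)** If $U\ge1$, $\|k\|_2\le b$ and $\|\nabla k\|_2\le e^Ub$, then $\sup_{\mathbb B(0,e^U)}|W*k|\le Cb\sqrt U$. This holds in expectation and with probability $1-e^{-U}$, by Dudley's bound and concentration.

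**(T3)** Let $r\ge1$. A smooth radial function with integral zero, supported in $\mathbb B_r$ and bounded by $Cr^{-2}$, is the divergence of a radial field $k$ with $\|k\|_2+\|\nabla k\|_2\le C$.

**(T4)** Suppose each $h_z$, $z\in\mathbb Z^2$, has integral zero and support in $\mathbb B(z,2)$. Then the Poincaré inequality gives $|\int f\sum_zh_z|\le C\max_z\|h_z\|_\infty\mathrm{TV}(f)$.

We also use the Leighton–Shor theorem in Gaussian form (Ding and Wirth 2023). For independent standard normals $(g_z)$, with $\partial A$ the edge boundary of $A$ in $\mathbb Z^2$,
$$\mathbb E\max_{\emptyset\ne A\subset[-m,m]^2\cap\mathbb Z^2}\frac{\sum_{z\in A}g_z}{|\partial A|}=\Theta\big((\log m)^{3/4}\big).$$
Restricting to connected sets does not change the maximum. By (T1), requiring them to contain the origin does not change its order.

Let $Q_z$ be the unit square centered at $z$. By (T4), replacing $W_1$ with $\sum_zW(Q_z)1_{Q_z}$ changes $S(T)$ by $O(\sqrt T)$. The averages of $f$ over the squares $Q_z$ have lattice total variation at most $C\,\mathrm{TV}(f)$. The coarea formula then bounds $S$ from above, and indicators of lattice sets bound it from below. Hence, for large $T$,
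$$cT^{3/4}\le S(T)\le CT^{3/4}. \tag{3}$$

Finally, by scaling, the analogue of $X$ for $W_r$ on $\mathbb B_{rR}$ has the law of $X(R)$.

### A.2. A Cell Problem

Write $w_x(y)=\varphi((y-x)/R)$. For $\sigma\ge0$ and $p\in\mathbb R^2$, define
$$D_{r,R}(x;\sigma,p)=\sup_f\int w_x\big[(E_{r,R}+p)\cdot\nabla f-\sigma|\nabla f|\big],$$
where $f$ ranges over smooth functions with $\int_{\mathbb B(x,R)}|\nabla f|\le1$. Informally, $D$ is small when capacity $\sigma$ suffices to clear the noise between scales $r$ and $R$ while also carrying a mean flow $p$.

The variable $D$ is nonnegative and $C$-Lipschitz in $(\sigma,p)$. By translation, rotation and scaling invariance, its mean has the form $\Delta(\log(R/r);\sigma,|p|)$.

It is also $C$-Lipschitz in $W$. To see this, normalize $f$ to have mean zero on $\mathbb B(x,R)$, so that its $L^2$ norm there is at most $C$. Then
$$\int w_xE_{r,R}\cdot\nabla f=-\int(W_r-W_R)w_xf-\int fE_{r,R}\cdot\nabla w_x$$
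has standard deviation at most $2\|w_xf\|_2+\|e_{r,R}\|_1\|f\nabla w_x\|_2\le C$.

We need one consequence of (T1). Let $Y(x)\ge0$ be $C$-Lipschitz functions of $W$ with mean at most $\theta$. For $R,U\ge1$, covering by discs of radius $2R$ centered on $R\mathbb Z^2$ gives
$$\mathbb E\sup_{|y|\le e^U}R^{-2}\int_{\mathbb B(y,R)}Y(x)\,dx\le C(\theta+\sqrt U). \tag{4}$$

**Lemma 2 (Adding scales).** *If $u,t\ge1$ and $q\ge S(u)$, then*
$$S(u+t-1)\le\sigma+C\Delta(t;\sigma,q)+C\sqrt{u+t+\log(2+q)}.$$

*Proof.* Let $R=e^t$ and $Y(x)=\max_{|p|=q}D_{1,R}(x;\sigma,p)$. A unit net of the circle and (T1) give $\mathbb EY\le\Delta(t;\sigma,q)+C\sqrt{\log(2+q)}$.

Let $f$ be supported in $\mathbb B(0,e^{u+t-1})$. Applying the definition of $D$ to $-f$, with the best $p$, gives
$$-\int w_xE_{1,R}\cdot\nabla f+q\Big|\int w_x\nabla f\Big|\le\sigma\int w_x|\nabla f|+Y(x)\int_{\mathbb B(x,R)}|\nabla f|.$$
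Integrate against $R^{-2}dx$. With $g=f*\varphi_R$, and $\bar Y$ the supremum in (4) for $U=u+t$, we get
$$\int(W_1-W_R)f+q\,\mathrm{TV}(g)\le(\sigma+\bar Y)\,\mathrm{TV}(f). \tag{5}$$

The function $g$ is supported in $\mathbb B(0,Re^u)$. So $\int W_Rg\le X'\,\mathrm{TV}(g)$, where $X'$ has the law of $X(e^u)$. By (T1), $\mathbb E(X'-q)_+\le C$.

Also $\int W_R(f-g)=\int(W_R-W_R*\varphi_R)f$. By (T2) and (T3), this is at most $\mathrm{TV}(f)$ times a variable of mean $C\sqrt{u+t}$.

Add these two bounds to (5), use $\mathrm{TV}(g)\le\mathrm{TV}(f)$, and apply (4). ∎

**Lemma 3 (Stretching).** *Let $T$ be large, $1\le t\le T$, $1\le a\le T^{1/10}$ and $0\le q_1\le\sigma_1$. Put*
$$\sigma=a^3\sigma_1,\qquad q=\sigma-(\sigma_1-q_1)/a .$$
*If $\sigma\le T$, then*
$$\Delta(t+3\log T;\sigma,q)\le Ca\big(\Delta(t;\sigma_1,q_1)+\sqrt{T\log T}\big).$$

*Proof.* Let $\Gamma=\operatorname{diag}(a,1/a)$ and $\mathbf n=(0,1)$.

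*Step 1: an ellipse inside a disc.* The ellipse $\Gamma\mathbb B_{\sigma_1}+(\sigma-\sigma_1/a)\mathbf n$ lies in $\mathbb B_\sigma$. Indeed, its boundary point $\big(a\sigma_1\sin\theta,\ \sigma-\sigma_1(1-\cos\theta)/a\big)$ has squared norm
$$\sigma^2-\sigma_1^2(a^2-a^{-2})(1-\cos\theta)^2 .$$
Comparing support functions gives, for all $v\in\mathbb R^2$,
$$q\,\mathbf n\cdot v-\sigma|v|\le q_1\mathbf n\cdot\Gamma v-\sigma_1|\Gamma v|. \tag{6}$$

*Step 2: change of variables.* Since $\det\Gamma=1$, the field $W\circ\Gamma$ is white noise. Let $R=e^t$, and let $\tilde D(\cdot)$ be the cell variable $D_{1,R}(\cdot\,;\sigma_1,q_1\mathbf n)$ of this noise. Put $e'(y)=\Gamma e_{1,R}(\Gamma^{-1}y)$ and $E'=W*e'$. Apply the definition of $\tilde D$ to $f\circ\Gamma$ and use (6):
$$\int\varphi\Big(\frac{\Gamma^{-1}(y-x)}R\Big)\big[(E'+q\mathbf n)\cdot\nabla f-\sigma|\nabla f|\big]dy\le a\tilde D(\Gamma^{-1}x)\int_{x+\Gamma\mathbb B_R}|\nabla f|.$$

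Let $R'=T^3R$ and $w=\varphi(\cdot/R')$, and suppose $\int_{\mathbb B_{R'}}|\nabla f|\le1$. Integrate the last inequality against $R^{-2}w(x)\,dx$. By (4), the right side is bounded, uniformly in $f$, by a variable of mean $Ca(\Delta(t;\sigma_1,q_1)+\sqrt T)$.

The resulting weight on the left differs from $w$ by at most $CaT^{-3}$. By (T2), $\mathbb E\sup_{\mathbb B_{R'}}|E'|\le CaT$. Replacing the weight by $w$ therefore costs at most $C$ in expectation.

*Step 3: replacing $E'$ by $E_{1,R'}$.* Bogovskii's solution of the divergence equation gives a smooth field $k$ supported in $\mathbb B_a$, with $\operatorname{div}k=\varphi\circ\Gamma^{-1}-\varphi$ and $\|\nabla k\|_2\le C$. Hence $\|k\|_2\le Ca$. The field $k_R=R^{-1}k(\cdot/R)$ has the same $L^2$ norm. Comparing divergences,
$$e'-e_{1,R'}=k-k_R-e_{R,R'}+\nabla^\perp\psi,$$
where $\nabla^\perp\psi=e'-e_{1,R}-k+k_R$ and $\psi$ is supported in $\mathbb B_{aR}$.

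By (T2), the first three terms contribute at most $Ca\sqrt{T\log T}$ in expectation. For the last term, the Poincaré inequality gives $\|\psi\|_2\le Ca^2R\sqrt T$, and
$$\int w\,\nabla^\perp(W*\psi)\cdot\nabla f=-\int(W*\psi)\,\nabla^\perp w\cdot\nabla f .$$
Its contribution is thus at most $Ca^2RT/R'\le C$. ∎

From now on, let $\beta=1/40$ and $\Lambda(T)=S(T)^{4/3}/T$.

**Lemma 4 (An efficient range of scales).** *For large $T$ there are $t\in[T^{1-2\beta}/2,\,T^{1-2\beta}]$ and $cT^{3(1-\beta)/4}\le q_1\le\sigma_1\le CT^{3/4}$ such that*
$$\sigma_1^{4/3}-q_1^{4/3}\le(\Lambda(T)+CT^{-\beta})\,t,\qquad\Delta(t;\sigma_1,q_1)\le CT^{5/8}.$$

*Proof.* Put
$$r_k=T^k,\qquad b=\lfloor T^{1-2\beta}/\log T\rfloor,\qquad n_0=\lfloor T^{2\beta}(1-T^{-\beta})\rfloor,\qquad m=n_0b .$$
Then $\log r_m\le T-T^{1-\beta}$. By (T1) and (T2), we can fix a realization of $W$ with the following properties.

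- Both $X:=X(e^T)$ and its analogue for $W_{r_m}$ on $\mathbb B(0,e^{T-1})$ are within $\sqrt T$ of their means.
- The bound (T2) holds on $\mathbb B(0,2e^T)$ for the $O(T^2)$ kernels used below.
- For all $j<k<m$, with $R=r_{k+1}/16$, the variable $D_{r_j,R}(x;\sigma,p)$ is within $C\sqrt T$ of its mean. This holds for all $x\in R\mathbb Z^2\cap\mathbb B(0,2e^T)$ and, by a unit net, for all $\sigma,|p|\le T$.

*Step 1: smoothing an optimal flow.* Let $F_0$ be a field on $\mathbb B(0,e^T)$ with divergence $W_1$ and $|F_0|\le X$. Define $F_k=F_{k-1}*\varphi_{r_k}$ on the closed disc $\Omega_k$ of radius $e^T-r_1-\dots-r_k$. Let $s_k=\sup_{\Omega_k}|F_k|$. This sequence is nonincreasing.

Apply (T3) to $\varphi_{r_0}*\dots*\varphi_{r_k}-\varphi_{r_k}$. It yields fields $G_k$ on $\Omega_k$ with
$$\operatorname{div}G_k=W_{r_k},\qquad|G_k-F_k|\le C\sqrt T .$$
In particular, $s_m\ge S(T-1-\log r_m)-C\sqrt T\ge cT^{3(1-\beta)/4}$ by (3).

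*Step 2: choosing the scales.* Among the $n_0$ consecutive blocks of $b$ indices, one block $[j,j+b]$ satisfies $s_j^{4/3}-s_{j+b}^{4/3}\le X^{4/3}/n_0$. Among the last $\lceil\sqrt T\rceil$ steps of this block, one step $k\to k+1$ satisfies
$$s_k^2-s_{k+1}^2\le X^2T^{-1/2}\le CT. \tag{7}$$
Set
$$r=r_j,\quad R=r_{k+1}/16,\quad t=\log(R/r),\quad\sigma_1=s_j,\quad q_1=s_{k+1}.$$
Then $0\le T^{1-2\beta}-t\le C\sqrt T\log T$. All claims except the bound on $\Delta$ follow.

*Step 3: a place where the flow is nearly constant.* Let $x_0$ maximize $|F_{k+1}|$ on $\Omega_{k+1}$, and put $p=F_{k+1}(x_0)$, so that $|p|=q_1$. Under the weight $\varphi_{r_{k+1}}(\cdot-x_0)$, the field $F_k$ has mean $p$. By (7), its variance is at most $CT$.

Hence the average of $|F_k-p|^2$ over $\mathbb B(x_0,4R)$ is at most $CT$. Since $|F_k-p|\le CT^{3/4}$, the average of $|F_k-p|^4$ is at most $CT^{5/2}$. Choose $x\in R\mathbb Z^2$ within distance $R$ of $x_0$.

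*Step 4: bounding the cell variable.* Integrating $W_R$ along one coordinate gives a field $V$ on $\mathbb B(x_0,4R)$ with divergence $W_R$ and $|V|\le C\sqrt T$. On this disc the field $G_j-p-E_{r,R}-V$ is divergence free. It therefore equals $\nabla^\perp\psi$ for some $\psi$ with $|\nabla\psi|\le CT$.

Let $\chi=\varphi_{r_{j+1}}*\dots*\varphi_{r_k}$. On $\mathbb B(x,R)$ we have $|\psi-\psi*\chi|\le CTr_k\le CR$. Moreover, $F_j*\chi=F_k$, and
$$\|e_{r,R}*\chi\|_2\le\|e_{r,r_k}\|_1\|\chi\|_2+\|e_{r_k,R}\|_2\le C\sqrt{\log T}.$$
It follows that $\nabla^\perp(\psi*\chi)=F_k-p+O(\sqrt{T\log T})$ on $\mathbb B(x,R)$. By Step 3 and Morrey's inequality with exponent $4$, the oscillation of $\psi$ on $\mathbb B(x,R)$ is at most $CRT^{5/8}$.

Subtract a constant so that $|\psi|\le CRT^{5/8}$ there. For every admissible $f$,
$$\int w_x(E_{r,R}+p)\cdot\nabla f=\int w_x(G_j-V)\cdot\nabla f+\int\psi\,\nabla^\perp w_x\cdot\nabla f\le\sigma_1\int w_x|\nabla f|+CT^{5/8}.$$
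Thus $D_{r,R}(x;\sigma_1,p)\le CT^{5/8}$. The third property of our realization transfers this bound to $\Delta(t;\sigma_1,q_1)$. ∎

### A.3. Existence of the Limit

Take $t,\sigma_1,q_1$ from Lemma 4 and put $\tau=\sigma_1-q_1$. The lemma gives $\sigma_1/q_1\le1+CT^{-\beta}$. Since $\frac43q_1^{1/3}\tau\le\sigma_1^{4/3}-q_1^{4/3}$, it also gives
$$\tfrac43\sigma_1^{1/3}\tau\le(\Lambda(T)+CT^{-\beta})\,t .$$

Let $\hat S=\max(S,q_1)$ and $1\le u\le T^{1+3\beta}$. Set $q=\hat S(u)$ and choose $a\ge1$ with $q=a^3\sigma_1-\tau/a$. By (3), $a\le CT^\beta$ and $\sigma:=a^3\sigma_1\le CT^{3(1+3\beta)/4}$. Lemmas 2 and 3 give $\hat S(u+t)\le\sigma+CT^{5/8+\beta}$. Also
$$\sigma^{4/3}-q^{4/3}\le\tfrac43\sigma^{1/3}\tau/a=\tfrac43\sigma_1^{1/3}\tau .$$
Therefore
$$\hat S(u+t)^{4/3}\le\hat S(u)^{4/3}+(\Lambda(T)+CT^{-\beta})\,t+CT^{7/8+7\beta/4}.$$
The last term is at most $CT^{-\beta}t$, because $7/8+7\beta/4<1-3\beta$.

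Iterate from $u=1$, where $\hat S(1)^{4/3}\le CT$. This gives
$$\Lambda(T')\le\Lambda(T)+CT^{-\beta}\qquad\text{for }T^{1+\beta}\le T'\le T^{1+3\beta}.$$

Since $(1+\beta)^2\le1+3\beta$, every $T'\ge T^{1+\beta}$ can be reached from $T$ by a chain of such moves. Hence
$$\limsup_{T'\to\infty}\Lambda(T')\le\Lambda(T)+C\sum_{k\ge0}T^{-\beta(1+\beta)^k}.$$
The sum vanishes as $T\to\infty$. So the upper limit of $\Lambda$ is at most its lower limit, and $\Lambda$ converges. The limit is positive and finite by (3). ∎

## Appendix B. Proof of Theorem 1

The loss is monotone in the reaches, and rounding them to a fine grid changes $\rho$ arbitrarily little. We may therefore assume that they take finitely many values. A *type* is a side together with one of its reach values.

Put $\kappa=(2s_*^2)^{-2/3}$ and $T_*=\kappa(\lambda\rho^2)^{2/3}$, so that $\sqrt{2\lambda}\,s_*T_*^{3/4}=\lambda\rho$. We must show that $\log L_\lambda\sim-T_*$.

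### B.1. Reach as Perimeter

For compactly supported $f$, define
$$\mathcal P_t^+(f)=\int\Big(\sup_{\mathbb B(x,t)}f-f(x)\Big)dx,\qquad\mathcal P_t^-(f)=\mathcal P_t^+(-f).$$

**Lemma 5.** *Let $f$ be the indicator of a compact set. Let $K\ge1$, $g=f*\varphi_K$ and $t\in[\alpha/2,2\alpha^f]$. The following hold with $C$ depending only on $\alpha,\alpha^f,\varphi$.*

1. *If $P=\mathcal P_t^\pm(f)/t$ for either sign, then $\|g-f\|_1\le CKP$ and $\mathrm{TV}(g)\le(1+C/K)P$.*
2. *If the set has a smooth boundary of length $P$, then $\|g-f\|_1\le KP$ and $\mathcal P_t^\pm(g)\le(t+C/K)P$.*

*Proof.* For part 1 take the plus sign; the other case follows by using $-f$. If $|v|\le t$, the function $f(\cdot+v)-f$ has integral zero, and its positive part has integral at most $tP$. Chaining translations gives, for all $v$,
$$\|f(\cdot+v)-f\|_1\le2(|v|+t)P .$$
This bounds $\|g-f\|_1$.

Let $m(x)$ be the supremum of $|\nabla^2g|$ on $\mathbb B(x,2\alpha^f)$. Since $\nabla^2\varphi_K$ has integral zero,
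$$m(x)\le CK^{-4}\int_{|v|\le CK}|f(x+v)-f(x)|\,dv .$$
Hence $\int m\le CP/K$. Taylor's formula gives
$$t|\nabla g(x)|\le\sup_{|v|\le t}\big(g(x+v)-g(x)\big)+Cm(x).$$
The supremum is at most the convolution of $\varphi_K$ with the integrand of $\mathcal P_t^+(f)$. Integrating proves part 1.

For part 2, use $\|f(\cdot+v)-f\|_1\le|v|P$ instead. This bounds $\|g-f\|_1$ and again gives $\int m\le CP/K$. Taylor's formula then yields $\mathcal P_t^\pm(g)\le t\,\mathrm{TV}(g)+CP/K$, and $\mathrm{TV}(g)\le P$. ∎

### B.2. From Agents to White Noise

Fix small $\delta$ and $h$, with $1/h$ an integer and $\eta:=\sqrt2h\le\alpha/2$. Divide each $Q_z$ into cells of side $h$. On each cell, let $\Xi$ equal $h^{-2}$ times the number of left agents minus the number of right agents.

**Lemma 6.** *For large $\lambda$, the Poisson market can be coupled with $W$ so that the following hold with probability at least $1-e^{-\lambda^{0.9}}$.*

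1. *In every cell meeting $\mathbb B(0,e^{3T_*})$, the count of each type is within a factor $1\pm\delta$ of its mean.*
2. *For all $f$ of bounded variation supported in $\mathbb B(0,e^{2T_*})$,*
$$\Big|\int(\Xi-\sqrt{2\lambda}\,W_1)f\Big|\le C\delta\lambda\,\mathrm{TV}(f),$$
*where $C$ depends only on $\varphi$.*

*Proof.* Part 1 follows from Chernoff's bound, since $T_*=O(\lambda^{2/3})$.

By Komlós, Major and Tusnády (1976), a Poisson variable $\Pi$ of mean $\lambda$ can be coupled with a standard normal $Z$ so that
$$\mathbb P\big(|\Pi-\lambda-\sqrt\lambda Z|>C\log\lambda+x\big)\le Ce^{-cx}.$$
Apply this independently to both sides in each $Q_z$. We obtain $W$ such that the variables $\zeta_z=\int_{Q_z}\Xi-\sqrt{2\lambda}\,W(Q_z)$ are independent and centered, with subexponential norm $O(\log\lambda)$.

Put
$$h_z=\Xi1_{Q_z}-\sqrt{2\lambda}\,(W1_{Q_z})*\varphi-\zeta_z\varphi(\cdot-z).$$
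On the support of $f$, with sums over $|z|\le e^{2T_*}+2$,
$$\Xi-\sqrt{2\lambda}\,W_1=\sum_zh_z+\operatorname{div}\sum_z\zeta_ze_{1,\infty}(\cdot-z).$$

Each $h_z$ has integral zero. Outside an event of probability $e^{-c\lambda}$, all of them are bounded by $C\delta\lambda$, so (T4) handles the first sum.

The coefficients in the second sum are bounded, and their squares add up to $O(T_*)$. By Bernstein's inequality, the sum exceeds $\delta\lambda$ in norm at a given point with probability at most $e^{-c\lambda/\log\lambda}$. When all $|\zeta_z|\le\lambda$, its Lipschitz constant is $O(\lambda T_*)$. A union bound over a net of mesh $\lambda^{-2}$ completes the proof. ∎

For $f$ supported in $\mathbb B(0,e^{2T_*})$, let
$$H(f)=\sum_{i\text{ left}}\inf_{\mathcal R_i}f-\sum_{j\text{ right}}\sup_{\mathcal R_j}f,\qquad\mathcal C_u(f)=\mathbb E\mathcal P^-_{r^l+u}(f)+\mathbb E\mathcal P^+_{r^r+u}(f).$$
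Here the expectations are over $r^l$ and $r^r$ only.

If agent $i$ has reach $r$ and $y$ lies in its cell, then $\mathbb B(y,r-\eta)\subset\mathcal R_i\subset\mathbb B(y,r+\eta)$. Average over $y$ and sum over agents. On the event of Lemma 6, this gives
$$\int\Xi f-(1+\delta)\lambda\,\mathcal C_\eta(f)\le H(f)\le\int\Xi f-(1-\delta)\lambda\,\mathcal C_{-\eta}(f). \tag{8}$$
On the same event, $|\Xi|\le2\delta\lambda$ on $\mathbb B(0,e^{3T_*})$.

### B.3. The Two Bounds

Fix $\varepsilon\in(0,1/2)$. We choose $K$ large, then $\delta$ and $h$ small, and finally $\lambda$ large.

**Upper bound on the loss.** Let $T=(1-\varepsilon)T_*$. By Proposition 1, (T1) and Lemma 6, outside an event of probability $2e^{-\lambda^{0.9}}$,
$$\int\Xi g\le(1-\varepsilon/2)\lambda\rho\,\mathrm{TV}(g)\qquad\text{for all }g\in C_c^\infty(\mathbb B(0,e^T)).$$

Let $Q$ be the centered square of side $e^T$, and let $A$ be a set of left agents in $Q$. Let $f$ be the indicator of the union of their regions. Then $|A|-|N(A)|\le H(f)$.

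Let $P$ be the least of the finitely many ratios $\mathcal P_t^\pm(f)/t$ that occur in $\mathcal C_{-\eta}(f)$. Then $\mathcal C_{-\eta}(f)\ge(\rho-2\eta)P$. Apply (8) to $f$, and Lemma 5(1) to $g=f*\varphi_K$:
$$H(f)\le\lambda P\big[(1-\varepsilon/2)(1+C/K)\rho+CK\delta-(1-\delta)(\rho-2\eta)\big]\le0 .$$

So $\mathcal H(Q)=0$ outside the exceptional event. Since $\mathcal H(Q)$ never exceeds the number of left agents in $Q$, the Cauchy–Schwarz inequality and (1) give $L_\lambda\le Ce^{-(1-\varepsilon)T_*}$.

**Lower bound on the loss.** Let $T=(1+\varepsilon)T_*$. By Proposition 1 and (T1), the following hold with probability tending to one.

- $\sqrt{2\lambda}\,X(e^T)>(1+\varepsilon/2)\lambda\rho$.
- On every disc of radius $e^{(1-\varepsilon)T_*}$ centered at a point of $\mathbb Z^2\cap\mathbb B(0,2e^T)$, the analogue of $\sqrt{2\lambda}\,X$ is less than $\lambda\rho$.

By the coarea formula and Sard's theorem, the first event yields a connected open set $U\subset\mathbb B(0,e^T)$, with smooth boundary of length $P$, such that
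$$\sqrt{2\lambda}\,\Big|\int_UW_1\Big|>(1+\varepsilon/2)\lambda\rho P .$$
By the second event, the closure of $U$ lies inside none of the smaller discs. Hence $P\ge\operatorname{diam}U\ge\frac12e^{(1-\varepsilon)T_*}$. By the symmetry $W\to-W$, such a set with a *positive* integral exists with probability at least $1/2-o(1)$.

Take $g=1_U*\varphi_K$. Lemma 5(2), Lemma 6 and (8) give
$$H(g)\ge\lambda P\big[(1+\varepsilon/2)\rho-CK\delta-(1+\delta)(\rho+2\eta+C/K)\big]\ge\varepsilon\lambda\rho P/4 .$$

For $u\in(0,1)$, let $A_u$ be the set of left agents with $\inf_{\mathcal R_i}g>u$. Every neighbor $j$ of $A_u$ has $\sup_{\mathcal R_j}g>u$. Integrating over $u$ shows that $H(g)\le\mathcal H(Q)$, where $Q$ is now the centered square of side $3e^T$. By (1),
$$L_\lambda\ge c\,e^{(1-\varepsilon)T_*-2(1+\varepsilon)T_*}=c\,e^{-(1+3\varepsilon)T_*}.$$

Letting $\varepsilon\to0$ in both bounds proves Theorem 1. ∎

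## Appendix C. Proof of Theorem 2

Work with the Poisson market on a circle of large length $M$. Let $\pi_0$ be the left reach distribution and $\pi_1$ the point mass at its mean. Give the left side the distribution $\pi_\theta=(1-\theta)\pi_0+\theta\pi_1$, and keep the right distribution fixed.

**Step 1: the gain from one agent.** Let $\mathcal F$ be the union of the regions of the right agents that are missed by some maximum matching. A new left agent increases the matching size $\mathcal M$ exactly when its region meets $\mathcal F$.

Call the components of the complement of a nonempty closed set its *gaps*. For reach $r$, the locations at which a new left agent helps have total length
$$\ell(r)=|\mathcal F|+\sum_{\text{gaps }J}\min(|J|,2r),$$
with $\ell=0$ if $\mathcal F$ is empty. The Poisson perturbation formula (Last and Penrose 2017, Chapter 19) gives
$$\frac d{d\theta}\mathbb E_\theta\mathcal M=\lambda\int\mathbb E_\theta\ell(r)\,(\pi_1-\pi_0)(dr).$$

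Call a gap *short* if its length is at most $2\alpha^f$. The other terms of $\ell$ are affine in $r\in[\alpha,\alpha^f]$, so they integrate to zero. Therefore
$$\Big|\frac d{d\theta}\mathbb E_\theta\mathcal M\Big|\le2\alpha^f\lambda\,\mathbb E_\theta[\text{number of short gaps}]. \tag{9}$$

**Step 2: short gaps are rare.** By the Dulmage–Mendelsohn decomposition, the right agents missed by some maximum matching form a maximizer of $|A|-|N(A)|$. Hence, among closed sets $U$, the set $\mathcal F$ maximizes
$$H'(U)=\#\{j\text{ right}:\mathcal R_j\subset U\}-\#\{i\text{ left}:\mathcal R_i\cap U\ne\emptyset\}.$$

Put $g_r(x)=\mathbb E\min(x,2r^r)$ and $g_l(x)=\mathbb E_\theta\min(x,2r^l)$. Both are concave and subadditive. For a deterministic finite union of arcs $U$, we have $\mathbb EH'(U)=-\lambda\,\mathrm{cost}(U)$, where
$$\mathrm{cost}(U)=\sum_{\text{components }U_k}g_r(|U_k|)+\sum_{\text{gaps }J}g_l(|J|).$$
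The whole circle has cost zero.

Every component of $\mathcal F$ has length at least $2\underline r^r$. Suppose a short gap lies between components $U_1$ and $U_2$. We modify $\mathcal F$ in one of two ways.

- If $|U_2|>2\alpha^f$, fill the gap. The cost falls by at least $g_r(|U_1|)\ge2\alpha$.
- Otherwise, slide $U_2$ across the gap until it joins $U_1$. Two gaps merge, which does not increase the cost. Two components also merge. By concavity, this lowers the cost by at least
$$2g_r(2\underline r^r)-g_r(4\underline r^r)=\mathbb E(4\underline r^r-2r^r)_+>0 .$$

In both cases the cost falls by a constant independent of $\theta$, yet $H'$ cannot increase.

The change in $H'$ involves only agents in a window of bounded length. In that window both sets have a bounded number of endpoints. Represent each agent by the pair of endpoints of its region. The change is then a signed sum of boundedly many counts of agents in rectangles. So some rectangle count in the window deviates from its mean by at least $c\lambda$.

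The Vapnik–Chervonenkis inequality for rectangles, together with Chernoff's bound for the number of agents in the window, bounds the probability of this event by $Ce^{-c\lambda}$. The bound is uniform in $\theta$. A unit arc meets boundedly many gaps, so the expected number of short gaps is at most $CMe^{-c\lambda}$.

**Step 3: conclusion.** Integrate (9) over $\theta$, divide by $\lambda M$, and let $M\to\infty$. Replacing the left reaches by their mean changes $L_\lambda$ by at most $Ce^{-c\lambda}$. The same argument then replaces the right reaches by their mean.

In the resulting market, agents are adjacent exactly when their distance is at most $\rho$. Sentenac et al. (2025, Theorem 1) show that with $n$ uniform agents per side on $[0,1]$ and radius $x/n$, the matched fraction tends to $x/(x+1/2)$. Taking $x=\lambda\rho$ gives the loss $1/(1+2\lambda\rho)$. ∎

## Appendix D. Proofs of the Results in Section 4

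### D.1. Bounded Obstructions

An *obstruction* is a nonempty set $A$ of agents of one side with $|N(A)|\le|A|$.

**Lemma 7.** *Let $d\ge3$. A fixed bounded set contains an obstruction with probability at most $e^{-(I-o(1))\lambda}$. Moreover, $L_\lambda\ge e^{-(I+o(1))\lambda}$.*

*Proof.* Let $Y_1,Y_2$ be independent Poisson variables with means $\lambda x\le\lambda y$. Chernoff's bound gives
$$\mathbb P(Y_1\ge Y_2)\le e^{-\lambda(\sqrt y-\sqrt x)^2}.$$
If $x>0$, the event $\{Y_1-1=Y_2=\lfloor\lambda\sqrt{xy}\rfloor\}$ has the same exponent, by Stirling's formula.

For the bound on $L_\lambda$, fix $s>\underline r^l$. Let $Y_1$ count the left regions contained in $\mathbb B_s$, and let $Y_2$ count the right regions that meet it. Then
$$x=\omega_d\mathbb E(s-r^l)_+^d>0,\qquad y=\omega_d\mathbb E(s+r^r)^d .$$
If $Y_1>Y_2$, then $\mathcal H(Q)\ge1$ for a fixed cube $Q\supset\mathbb B_s$. Use (1) and optimize over $s$. Then exchange the sides, which leaves $L_\lambda$ unchanged.

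For the first claim, let $A$ be a left obstruction and fix $\eta\le\alpha/2$. From a grid of closed cubes of diameter $\eta$, let $U$ be the union of those that meet a region of $A$. The number of possible sets $U$ is bounded independently of $\lambda$.

For each possible $U$, let $Y_1$ count the left regions contained in $U$. Let $Y_2$ count the right agents whose distance to $U$ is at most their reach minus $\eta$. The obstruction forces $Y_1\ge|A|\ge|N(A)|\ge Y_2$.

Write $|U|=\omega_ds^d$, so that $s\ge\underline r^l$. The Brunn–Minkowski inequality gives
$$x\le\omega_d\mathbb E(s-r^l)_+^d,\qquad y\ge\omega_d\mathbb E(s+r^r-\eta)^d .$$
A union bound yields the exponent (2) with $r^r$ replaced by $r^r-\eta$. This tends to $I_l$ as $\eta\to0$, since the minimizing $s$ stays bounded. Right obstructions are symmetric. ∎

### D.2. Proof of Theorem 3

It remains to bound the loss from above. Let $h=\alpha/\sqrt{d+3}$ and $\nu=\lambda h^d$. Work on a torus divided into $2^{md}$ cells of side $h$. Agents of opposite sides in the same cell, or in cells sharing a face, are compatible. Let $\Pi_l,\Pi_r$ count the agents of each side, and put $\xi=\Pi_l-\Pi_r$.

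**Step 1: an interface.** Let $A$ be a set of left agents maximizing $|A|-|N(A)|$. We may assume $A\ne\emptyset$. Let $A'$ be the set of right agents outside $N(A)$. Let $\bar A$ and $\bar A'$ be the sets of cells that contain their members. These sets are at lattice distance at least $2$. Define
$$\Sigma=\{z:\operatorname{dist}(z,\bar A)\le\operatorname{dist}(z,\bar A')\},$$
using lattice distance. Let $\partial\Sigma$ be the set of cells of $\Sigma$ with a neighbor outside $\Sigma$.

Then $\bar A\subset\Sigma\setminus\partial\Sigma$, and every right agent in $\Sigma$ belongs to $N(A)$. Hence
$$|A|-|N(A)|\le\xi(\Sigma)-\Pi_l(\partial\Sigma).$$

Consider the dyadic block of side $2^k$ containing $z$. Let $D_k(z)$ be the largest absolute value of the average of $\xi$ over one of its $2^d$ children. Any such block $Q$ satisfies the isoperimetric inequality
$$\min(|\Sigma\cap Q|,|Q\setminus\Sigma|)\le C2^k|\partial\Sigma\cap Q| .$$
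Write $\xi$ as its global average plus its dyadic martingale differences. Each difference has sum zero on its block. This gives
$$|A|-|N(A)|\le|\xi(\text{torus})|+\sum_{z\in\partial\Sigma}(Z_z-\nu), \tag{10}$$
where
$$Z_z=|\Pi_l(z)-\nu|+C\sum_{k=1}^m2^kD_k(z).$$
Since $d\ge3$, for each finite $p$ and large $\lambda$ we have $\|Z_z\|_p\le C_p\nu\sum_k2^{k(1-d/2)}\le C_p'\nu$, uniformly in $m$.

**Step 2: the interface extends far.** Let $\square(z,\ell)$ be the set of cells within sup-distance $\ell$ of $z$. We claim that there is $c_1>0$ such that the following holds for large $\ell$. If $z\in\partial\Sigma$ and $\square(z,\ell)$ contains no obstruction, then
$$|\partial\Sigma\cap\square(z,\ell)|\ge c_1\ell. \tag{11}$$

The box contains $c_1\ell$ disjoint cubical shells that surround $z$ and its neighbors, each of Euclidean thickness greater than $4\alpha^f$. Suppose one of them misses $\partial\Sigma$. Being connected, it lies entirely outside or entirely inside $\Sigma$.

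- Suppose it lies outside $\Sigma$. A shortest path from $z$ to $\bar A$ stays in $\Sigma$, so the set $A_0$ of members of $A$ enclosed by the shell is nonempty. The shell contains no member of $A$, so $N(A_0)$ and $N(A\setminus A_0)$ are disjoint. Maximality of $A$ gives $|N(A_0)|\le|A_0|$.
- Suppose it lies inside $\Sigma$. Take a neighbor $z'\notin\Sigma$ of $z$. A shortest path from $z'$ to $\bar A'$ stays outside $\Sigma$, so the enclosed part $A_0'$ of $A'$ is nonempty. The set $N(A_0')$ is disjoint from $A$, and its neighbors lie in $N(A)\cup A_0'$. Comparing $A$ with $A\cup N(A_0')$ gives $|N(A_0')|\le|A_0'|$.

Both cases produce an obstruction. This proves (11).

**Step 3: large fluctuations are rarer than obstructions.** For $u\le1$, Chernoff's bound gives $\mathbb P(D_k(z)>u\nu)\le C\exp(-c\nu2^{kd}u^2)$. So the $k$th term of $Z_z$ exceeds $\nu2^{-k/4}$ with probability at most $C\exp(-c\nu2^{k(d-5/2)})$.

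We can therefore fix $k_0$ so that the terms with $k>k_0$ sum to at most $\nu/4$, except with probability $e^{-(I+1)\lambda}$.

Let $Z_z'$ be the sum of the remaining terms of $Z_z$, and let $Y_z=(Z_z'-\nu/4)_+$. The variable $Z_z'$ is at most a constant times the total absolute deviation of the counts in one block of side $2^{k_0}$. Hence there are $\delta\in(0,1)$ and $C_1$, independent of $\ell$, such that
$$\sum_{w\in\square(z,2\ell)}Y_w\le C_1\sum_{v\in\square(z,2\ell+2^{k_0})}\ \sum_{s\in\{l,r\}}\big(|\Pi_s(v)-\nu|-\delta\nu\big)_+ .$$

The summands on the right are independent. Each summand $\zeta$ satisfies
$$\mathbb Ee^{\delta\zeta}\le1+2\exp\big(\nu(e^\delta-1-\delta)-\delta^2\nu\big)\le3 .$$
It follows that
$$\mathbb P\Big(\sum_{w\in\square(z,2\ell)}Y_w>c_1\ell\nu/2\Big)\le3^{C\ell^d}e^{-c\ell\nu}.$$
Fix $\ell$ so large that this is at most $e^{-(I+1)\lambda}$ for large $\lambda$.

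**Step 4: summation.** Call $z$ *exceptional* if $\square(z,\ell)$ contains an obstruction, or if one of the two rare events of Step 3 occurs at $z$. By Lemma 7, this has probability at most $e^{-(I-o(1))\lambda}$.

Let $\partial_0$ be the set of nonexceptional cells of $\partial\Sigma$. For $z\in\partial_0$ we have $Z_z-\nu\le Y_z-\nu/2$. By (11),
$$\sum_{z\in\partial_0}Y_z\le\frac1{c_1\ell}\sum_{w\in\partial\Sigma}\ \sum_{z\in\partial_0\cap\square(w,\ell)}Y_z\le\frac\nu2|\partial\Sigma| .$$
The last inequality holds because $\square(w,\ell)\subset\square(z,2\ell)$ for every $z$ in the inner sum.

Thus (10) becomes
$$|A|-|N(A)|\le|\xi(\text{torus})|+\sum_{z\text{ exceptional}}Z_z .$$
Take expectations, divide by $\nu2^{md}$, and let $m\to\infty$. The first term vanishes, and Hölder's inequality gives
$$L_\lambda\le C_p'\,e^{-(1-1/p)(I-o(1))\lambda}.$$
Since $p$ is arbitrary, this and Lemma 7 prove Theorem 3. ∎

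### D.3. Proof of Theorem 4

Let $0<B\le1$ and $s\ge\alpha$. Define the affine functions
$$O(b)=(1-b)(s+\alpha)^d+b(s+\alpha^f)^d,\qquad J(b)=(1-b)(s-\alpha)^d+b(s-\alpha^f)_+^d .$$
Every value of $O$ on $[0,1]$ exceeds every value of $J$. Put
$$\Phi_s(b)=\big(\sqrt{O(B-b)}-\sqrt{J(b)}\big)^2 .$$
For $b<1$ we have $I_l(b,B-b)=\omega_d\min_{s\ge\alpha}\Phi_s(b)$. The function $\Phi_s$ is convex, because the geometric mean is concave.

We claim that $\Phi_s(B)<\Phi_s(B/2)$. Let $\gamma=\alpha^f-\alpha$, and for $t\ge-\gamma$ define
$$\Psi(t)=\sqrt{\tfrac12\big((t+\gamma)^d+t_+^d\big)}-t_+^{d/2}.$$
Concavity of $\sqrt O$ and $\sqrt J$ gives
$$\sqrt{O(B/2)}-\sqrt{O(0)}\ge B\big(\sqrt{O(1/2)}-\sqrt{O(0)}\big)=B\,\Psi(s+\alpha),$$
$$\sqrt{J(B/2)}-\sqrt{J(B)}\le B\big(\sqrt{J(1/2)}-\sqrt{J(1)}\big)=B\,\Psi(s-\alpha^f).$$
So the claim follows if $\Psi$ is strictly increasing.

This is clear on $[-\gamma,0]$. For $t>0$, put $x=1+\gamma/t>1$. The inequality $\Psi'(t)>0$ is equivalent to
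$$x^{2d-2}+2x^{d-1}>2x^d+1 .$$
It holds because $x^{d-1}>1$ and, for $d\ge3$,
$$x^{2d-2}+x^{d-1}\ge2x^{3(d-1)/2}\ge2x^d .$$

By the claim and convexity, $\Phi_s(b)<\Phi_s(B/2)$ for all $b\in(B/2,B]$. Choose $s$ to attain the minimum for the balanced allocation. Then, whenever $B/2<b\le B$ and $b<1$,
$$I(b,B-b)\le\omega_d\Phi_s(b)<I(B/2,B/2).$$
By symmetry, this proves part 1. For $B=1$, it leaves only the balanced and one-sided allocations to compare.

Since $d/2\ge1$, for $s\ge u$ we have $(s+v)^{d/2}-(s-u)^{d/2}\ge(u+v)^{d/2}$, with equality at $s=u$. Hence
$$I(1,0)=\omega_d(\alpha+\alpha^f)^d,\qquad I(0,0)=\omega_d(2\alpha)^d .$$
Taking $s=\alpha$ in (2) gives
$$I(1/2,1/2)\le\tfrac12\omega_d\big((2\alpha)^d+(\alpha+\alpha^f)^d\big)<I(1,0),$$
which proves part 2.

Finally, the difference in (2) is always at least $(s+\alpha)^{d/2}-(s-\alpha)^{d/2}\ge(2\alpha)^{d/2}$. It is strictly larger when $b_r>0$. When $b_r=0$ and $b_l<1$, equality holds at $s=\alpha$. Since the minimum is attained, this and the symmetric statement for $I_r$ prove part 3. ∎
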